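\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathrm{Lap}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newenvironment{algobox}
 {\par\medskip\noindent\begin{minipage}{\textwidth}\hrule\smallskip}
 {\smallskip\hrule\end{minipage}\par\medskip}

\title{How to Prove That Certifiable Heuristics Preserve Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Neel, Roth, and Wu's \emph{How to Use Heuristics for
Differential Privacy} says that their reduction, \textbf{PRSMA}, is
differentially private however its certifiable heuristic oracle fails. We give
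a self-contained proof of about a page. It applies to the same algorithm over
the same range of parameters, and lowers the constants from $62$ and $11$ to $4$
and $5$. A random swap replaces the theory of negative dependence, and a single
conditioning replaces the long comparison of output probabilities. We then show
that if the reduction itself may be changed, the argument becomes shorter still.
We give a reduction with a half-page analysis that uses no partition, no noisy
count, and no concentration of output probabilities. It calls the underlying
algorithm with privacy parameter $1$ rather than roughly $1/\sqrt{\eps n}$,
removing an overhead whose necessity Neel, Roth, and Wu left open.
\end{abstract}

\section{Introduction}
Many differentially private algorithms need the exact solution of a hard
optimization problem. In practice that problem goes to a solver, which usually
returns a certified optimum and occasionally gives up. Whether it gives up can
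depend on the data in an arbitrary way, so a privacy proof that assumes a
perfect solver does not cover the program that is actually run.

Can the guarantee be restored without understanding when the solver fails? Neel,
Roth, and Wu \cite{NRW} showed that it can. Their \emph{Private Robust
Subsampling Meta Algorithm} (\textbf{PRSMA}) takes an algorithm that is private
with a perfect oracle, and makes it private with every \emph{certifiable}
oracle, meaning one that may fail but never answers incorrectly. This is their
main theorem \cite[Theorem~8, Section~3.2.2]{NRW}. Its proof takes several
pages, and rests on a concentration inequality for negatively dependent random
variables. We have two goals:
\begin{enumerate}
\item To prove the theorem as stated, for \textbf{PRSMA} itself, by a short
argument from first principles.
\item To find out how little is needed if one only wants \emph{some} reduction
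with this guarantee.
\end{enumerate}

\subsection{Overview of Our Results}
The two proofs below are independent. Both rely on the same observation: the
record on which two datasets differ needs to be controlled from one side only.
On one dataset we bound its contribution from above, and on the other we discard
its contribution.

\subsubsection{A Short Proof for PRSMA}
Theorem~\ref{thm:main} shows that \textbf{PRSMA} with parameters
$\eps,\delta\le 1/2$ is $(4\eps,5\delta)$-differentially private. The bound in
\cite{NRW} is $(62\eps,11\delta)$. We keep their explanation of why the
algorithm should be private, and replace both technical parts of their proof.
\begin{enumerate}
\item To compare the blocks of a random partition, they verify the stochastic
covering property and invoke a theorem of Pemantle and Peres \cite{PP}. We swap
entries between two blocks using independent coins.
\item To compare neighboring datasets, they expand a ratio of output
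probabilities over all partitions and failure patterns, and bound it through
four lemmas (their Lemmas~6--9) and a closing calculation in an appendix. We
condition on what the two executions have in common, after which there is one
upper bound and one lower bound to write down.
\end{enumerate}
At no extra cost, the proof allows the underlying algorithm to be approximately
private.

\subsubsection{A Simpler Reduction}
Theorem~\ref{thm:pool} avoids comparing blocks altogether. The reduction draws
one random pool of records, runs the algorithm on a random number of subsamples
of the pool, and releases the last result if no run failed. It needs only a
$1$-differentially private algorithm, and runs it at most
$\lceil 2\eps/\delta\rceil$ times.

\subsection{Additional Related Work}
The closest work is \cite{NRW}, and we know of no other proof of its main
theorem. \textbf{PRSMA} builds on subsample-and-aggregate \cite{NRS}. The idea
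of applying bounded differences to the log-probabilities of a private algorithm
is due to Cummings et al.\ \cite{CLNRW}, who treat independent samples; see
\cite{GKKMMZ} for a counterpart of their result under approximate privacy. Our
swap is the classical symmetrization of Vapnik and Chervonenkis \cite{VC}. The
tail bound that follows it is the bounded differences inequality on the cube
\cite{McD}, whose standard proof we include. Shifting a probability by a
constant to absorb an additive error is the device familiar from group privacy.

The ingredients of Section~\ref{sec:pool} also have precedents. Ghazi et al.\
\cite[Lemma~3.1]{GKKMS} observed that subsampling turns one-sided privacy into
differential privacy, and the last step of our proof is their calculation.
Randomizing the number of repetitions comes from the private selection algorithm
of Liu and Talwar \cite{LT}. Brown et al.\ \cite{BLMS} use, as we do, the fact
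that one record cannot greatly lower the probability of an event under
subsampling. The subsample-test-aggregate reduction of Rubinstein et al., as
described in \cite{AAS}, privatizes estimators that are stable under deletions,
and assumes a test whose acceptance probability cannot fall sharply when a record
is removed. Our repetition step supplies a test of this kind for an arbitrary
certifiable oracle.

\section{Preliminaries}
\subsection{Differential Privacy Tools}
Datasets are tuples over a domain $\cX$. Two datasets of equal length are
\emph{neighbors} if they differ in at most one position. Logarithms are natural
unless a base is shown.

\begin{definition}[See \cite{DR}]
An algorithm $M$ is $(\eps,\delta)$-differentially private if
$\Pr[M(S)\in\Omega]\le e^{\eps}\Pr[M(S')\in\Omega]+\delta$ for all neighbors
$S,S'$ and all events $\Omega$. When $\delta=0$ it is called
$\eps$-differentially private.
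\end{definition}

A variable $z\sim\Lap(1/\eps)$ has density $\frac{\eps}{2}e^{-\eps|z|}$. Hence
$\Pr[z>y]=\frac12e^{-\eps y}$ for $y\ge0$, and shifting $z$ by $1$ changes the
probability of any event by a factor of at most $e^\eps$.

\subsection{Oracles and Robust Privacy}
Let $\cA_\cO:\cX^\ell\to\cM\cup\{\bot\}$ be an algorithm that calls an oracle
$\cO$. Let $\cA:\cX^\ell\to\cM$ be the same algorithm run with a perfect oracle.
We use the model in which \cite{NRW} prove their theorem. Each call to a
\emph{certifiable} oracle either fails or returns the perfect oracle's answer;
$\cA_\cO$ outputs $\bot$ exactly when some call fails; and separate runs of
$\cA_\cO$ are independent. An algorithm is \emph{robustly} private here if it is
private for every certifiable oracle.

Given an event $\Omega\subseteq\cM\cup\{\bot\}$ and a dataset $D\in\cX^\ell$,
write
\[
a(D)=\Pr[\cA(D)\in\Omega],\qquad
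b(D)=\Pr[\cA_\cO(D)\in\Omega\setminus\{\bot\}],\qquad
f(D)=\Pr[\cA_\cO(D)=\bot].
\]
When run with the same coins, $\cA$ and $\cA_\cO$ agree unless the latter fails.
Therefore
\begin{equation}\label{eq:sandwich}
b(D)\le a(D)\le b(D)+f(D).
\end{equation}
This is our only use of certifiability.

\section{The Privacy of PRSMA}\label{sec:prsma}
We restate the algorithm, making the rounding explicit and returning $\bot$ when
there is no result to choose from.

\begin{algobox}
\textbf{PRSMA} \cite{NRW}\\
\textbf{Given}: Parameters $\eps,\delta$, and an algorithm $\cA_\cO$ run with
privacy parameter $\eps'$, where
\[
K=\Big\lceil\frac{1+\log(2/\delta)}{\eps}\Big\rceil,\quad
R=\Big\lceil\frac{\log(K/\delta)}{\delta}\Big\rceil,\quad
\tau=\frac{1+\log(1/\delta)}{\eps},\quad
\eps'=\frac{1}{\sqrt{8\frac nK\log(2K/\delta)}}.
\]
\textbf{Input}: A dataset $S\in\cX^n$ with $n\ge K$.\\
\textbf{Output}: An element of $\cM\cup\{\bot\}$.
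\begin{enumerate}
\item Shuffle $S$ and cut it into blocks $S_1,\dots,S_K$ of length
$\ell=\lfloor n/K\rfloor$, discarding any remainder.
\item Run $\cA_\cO$ on each block $R$ times. A block \emph{passes} if none of
its runs fails. Let $T$ be the number of passing blocks.
\item Draw $z\sim\Lap(1/\eps)$. If $T+z\le\tau$ or $T=0$, output $\bot$.
\item Otherwise, select a uniformly random passing block and output a uniformly
random one of its $R$ results.
\end{enumerate}
\end{algobox}

\subsection{Intuition and Proof Outline}
Changing one record changes one block. As \cite{NRW} explain, that block is
hidden because a result is rarely released unless about $1/\eps$ other blocks
pass, and each of those is nearly as likely to produce any given event. We make
this precise in two steps.
\begin{enumerate}
\item We compare two blocks directly with each other. Their entries are
dependent, but the coins that decide which of two paired entries goes into which
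block are independent, and those coins suffice.
\item We condition on which of the \emph{unchanged} blocks pass. Whatever the
changed block then does, all selection probabilities stay within a factor
$e^\eps$ of one number. The changed block's own contribution is bounded by that
of the perfect algorithm, so we never need to know how likely it is to pass.
\end{enumerate}

\subsection{The Main Theorem}
\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1/2]$, and suppose that $\cA$ is $\eps'$-differentially
private, or merely $(\eps',\eps'\delta)$-differentially private. Then for every
certifiable oracle, \textbf{PRSMA} with parameters $\eps,\delta$ is
$(4\eps,5\delta)$-differentially private.
\end{theorem}

In particular, \textbf{PRSMA} with parameters $\eps/62\le1/2$ and
$\delta/11\le1/2$ is $(\eps,\delta)$-differentially private, which is
\cite[Theorem~8]{NRW}. We start with the comparison of two blocks.

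\begin{lemma}\label{lem:swap}
Suppose $u:\cX^\ell\to\mathbb{R}$ changes by at most $\eta$ between neighbors.
Then for fixed $i\ne j$, over the shuffle,
\[
\Pr[u(S_i)-u(S_j)>1]\le\exp\Big(-\frac{1}{2\ell\eta^2}\Big).
\]
\end{lemma}
\begin{proof}
Draw uniform signs $\sigma\in\{\pm1\}^\ell$, and swap the $r$th entries of $S_i$
and $S_j$ whenever $\sigma_r=-1$. The shuffle remains uniform, so it suffices to
fix the blocks and prove the bound over $\sigma$. Let $F(\sigma)$ be the value
of $u(S_i)-u(S_j)$ after swapping. Then $F(-\sigma)=-F(\sigma)$, so $\E F=0$,
and flipping one sign changes $F$ by at most $2\eta$.

Write $F=G+\sigma_\ell H$, where $G$ and $H$ do not depend on $\sigma_\ell$.
Then $|H|\le\eta$, and $G$ again has mean zero and changes by at most $2\eta$
per flip. By induction on the number of signs,
\[
\E e^{\lambda F}=\E\big[e^{\lambda G}\cosh(\lambda H)\big]
\le\cosh(\lambda\eta)^\ell\le e^{\ell\lambda^2\eta^2/2}.
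\]
Apply Markov's inequality to $e^{\lambda F}$ with $\lambda=1/(\ell\eta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix neighbors $S,S'$ and an event $\Omega\subseteq\cM\cup\{\bot\}$. Use the same
shuffle on both datasets. Let $k$ index the block containing the differing
position, with $k=1$ if that position is discarded. All other blocks are the
same in the two executions, so we use the same runs for them. Let $J$ be the set
of indices $j\ne k$ whose blocks pass.

We first claim that, except with probability $2\delta$ over the shuffle and $J$,
\begin{equation}\label{eq:good}
a(S_k)\le e\,\big(b(S_j)+2\delta\big)\qquad\text{for all }j\in J.
\end{equation}
For neighbors $D,D'$, the privacy of $\cA$ gives
$a(D)+\delta\le e^{\eps'}a(D')+(1+\eps')\delta\le e^{\eps'}(a(D')+\delta)$. So
Lemma~\ref{lem:swap} applies to $u=\log(a+\delta)$ with $\eta=\eps'$. It shows
that $a(S_i)+\delta\le e\,(a(S_j)+\delta)$ for all pairs $i,j$, except with
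probability $K^2(\delta/(2K))^4\le\delta$. Also, the probability that some block
with $f(S_j)>\delta$ passes is at most $K(1-\delta)^R\le\delta$. Outside these
two events, \eqref{eq:sandwich} gives \eqref{eq:good}.

Now condition on a shuffle and a set $J$ that satisfy \eqref{eq:good}. Let $P$
and $P'$ be the conditional probabilities of an output in $\Omega$ on inputs $S$
and $S'$. The theorem follows by averaging once we show that
\begin{equation}\label{eq:goal}
P\le e^{4\eps}P'+3\delta.
\end{equation}
Let $t=|J|$, so that $T\in\{t,t+1\}$ in both executions.

If $t<1/\eps$, an output other than $\bot$ requires
$z>\log(1/\delta)/\eps-1>0$. This has probability $e^\eps\delta/2\le\delta$.
Both executions thus output $\bot$ with probability at least $1-\delta$, and
$P\le P'+\delta$.

Suppose then that $t\ge1/\eps\ge2$. Put $g(x)=\Pr[x+z>\tau]$ and
$w=g(t)/(t+1)\le1/3$. According as block $k$ fails or passes, each passing block
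is selected with probability $g(t)/t$ or $g(t+1)/(t+1)$. Both numbers lie in
$[w,e^\eps w]$, because $1+1/t\le e^\eps$ and $g(t)\le g(t+1)\le e^\eps g(t)$.
Likewise, $\bot$ is output with probability $1-g(t)$ or $1-g(t+1)$. Its
contribution to $\Omega$ therefore lies in $[v,e^\eps v]$, where $v=1-g(t+1)$ if
$\bot\in\Omega$ and $v=0$ otherwise.

If block $j\in J$ is selected, the output lies in $\Omega$ with probability
$b(S_j)/(1-f(S_j))\ge b(S_j)$. Let $s$ be the sum of these probabilities over
$j\in J$; it is the same in both executions. On input $S$, the probability that
block $k$ passes \emph{and} a random one of its results lies in $\Omega$ is at
most $b(S_k)\le a(S_k)$. On input $S'$, we discard the results of block $k$.
This gives
\[
P\le e^\eps\big(v+ws+w\,a(S_k)\big),\qquad P'\ge v+ws.
\]
Averaging \eqref{eq:good} over $j\in J$ gives
$a(S_k)\le e\,(s/t+2\delta)\le e\eps s+2e\delta$. Hence
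\[
P\le e^\eps(1+e\eps)(v+ws)+\tfrac23e^{3/2}\delta\le e^{4\eps}P'+3\delta,
\]
which is \eqref{eq:goal}.
\end{proof}

\begin{remark}\label{rem:K}
The proof works for any number of blocks $K$, with $R$ and $\eps'$ defined from
$K$ as above. This matters for accuracy. With the stated $K$ we have
$K-\tau\approx(\log2)/\eps$, so \textbf{PRSMA} outputs $\bot$ with probability
about $1/4$ even when the oracle never fails. Taking
$K=\lceil(1+2\log(1/\delta))/\eps\rceil$ brings this probability below $\delta$,
as the accuracy analysis in \cite[Theorem~9]{NRW} requires.
\end{remark}

\section{A Simpler Robustly Private Reduction}\label{sec:pool}
\textbf{PRSMA} needs a small $\eps'$ because it lets one block stand in for a
disjoint one. The following reduction only ever compares datasets that are
neighbors.

\begin{algobox}
\textbf{Pool and Resample}\\
\textbf{Given}: Parameters $\eps>0$ and $\delta\in(0,1)$, and an algorithm
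$\cA_\cO$ on $\cX^\ell$, where
\[
p=\frac{\eps}{6+\eps},\qquad \ell=\Big\lfloor\frac{pn}{4}\Big\rfloor,\qquad
R=\Big\lceil\frac{2\eps}{\delta}\Big\rceil.
\]
\textbf{Input}: A dataset $S\in\cX^n$ with $pn\ge8\log(2/\delta)$.\\
\textbf{Output}: An element of $\cM\cup\{\bot\}$.
\begin{enumerate}
\item With probability $1/6$, output $\bot$ and halt.
\item Put each index of $S$ in a \emph{pool} $I$ independently with probability
$p$. If $|I|<\ell$, output $\bot$ and halt.
\item Draw $N$ uniformly from $\{1,\dots,R\}$. Run $\cA_\cO$ on $N$ independent
\emph{subsamples from $I$}, each consisting of the records at a uniformly random
sequence of $\ell$ distinct indices of $I$.
\item If any run fails, output $\bot$. Otherwise output the last result.
\end{enumerate}
\end{algobox}

\subsection{Intuition and Proof Outline}
Adding a record to the pool can make failures far more frequent. It cannot make
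them much rarer, since at least half of the subsamples miss the new record.
Because $N$ is random, halving the failure rate at most doubles the chance of
reaching the last run. So, up to a small additive error, adding a record raises
the probability of any event by at most a constant factor. A record enters the
pool only with probability $p$, and this turns the one-sided bound into
differential privacy.

\subsection{Privacy and Accuracy}
\begin{theorem}\label{thm:pool}
If $\cA$ is $1$-differentially private, then Pool and Resample is
$(\eps,\delta)$-differentially private for every certifiable oracle. If the
oracle never fails, the output is $\bot$ with probability at most
$1/6+\delta/2$, and is otherwise distributed as the output of $\cA$ on $\ell$
records drawn from $S$ uniformly without replacement.
\end{theorem}
\begin{proof}
The Chernoff bound says that a binomial variable with mean $\mu$ is at most
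$\mu/2$ with probability at most $e^{-\mu/8}$. Thus
$\Pr[|I|<2\ell]\le\delta/2$. The second assertion follows from this and the
symmetry of the algorithm in the indices of $S$.

For privacy, fix an event $\Omega$ and neighbors $S,S'$ that differ at index
$i$. Condition on $I_0=I\setminus\{i\}$, and put $I_1=I_0\cup\{i\}$. Except with
probability $\delta/2$ we have $|I_1|\ge2\ell$, and hence $|I_0|\ge\ell$; assume
this holds. For $c\in\{0,1\}$, let $P_c$ be the probability of an output in
$\Omega$ on input $S$ when the pool is $I_c$. We claim that
\begin{equation}\label{eq:onesided}
P_1\le6P_0+6/R.
\end{equation}

If $\bot\in\Omega$, this holds because $P_0\ge1/6$. Otherwise, let $a_c,b_c,f_c$
be the averages of $a,b,f$ over a subsample of $S$ from $I_c$. The output lies
in $\Omega$ when step~1 is survived, $N-1$ runs succeed, and the last run lands
in $\Omega$. So
\[
P_c=\tfrac56\,b_c\,h(f_c),\qquad\text{where}\quad
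h(x)=\frac1R\sum_{r=0}^{R-1}(1-x)^r.
\]
On $[0,1]$ the function $h$ is nonincreasing, while $xh(x)=(1-(1-x)^R)/R$ is
nondecreasing and at most $1/R$. In particular, $h(x/2)\le2h(x)$.

A subsample from $I_1$ misses $i$ with probability $1-\ell/|I_1|\ge1/2$, and is
then distributed as a subsample from $I_0$. Hence $f_1\ge f_0/2$, and so
$h(f_1)\le2h(f_0)$. Next, take a subsample from $I_1$ and replace $i$, if it
occurs, by a uniformly random unused index of $I_0$. The result is a neighboring
dataset, and by symmetry it is distributed as a subsample from $I_0$. Hence
$a_1\le e\,a_0$, and \eqref{eq:sandwich} gives $b_1\le e\,(b_0+f_0)$. Together,
\[
b_1h(f_1)\le2e\,(b_0+f_0)\,h(f_0)\le2e\,\big(b_0h(f_0)+1/R\big).
\]
Since $2e<6$, this proves \eqref{eq:onesided}.

Finally, let $P$ and $P'$ be the probabilities of $\Omega$ on $S$ and $S'$ given
$I_0$. The two executions behave identically when $i\notin I$, so
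\[
P=(1-p)P_0+pP_1\le(1+5p)P_0+6p/R,\qquad P'\ge(1-p)P_0.
\]
As $(1+5p)/(1-p)=1+\eps$ and $6p/R\le\delta/2$, we get
$P\le e^\eps P'+\delta/2$. Averaging over $I_0$ completes the proof.
\end{proof}

\begin{remark}
As with \textbf{PRSMA}, the chance of a needless $\bot$ can be reduced. For
$\delta\le1/2$, run the reduction $L=\lceil\log_2(1/\beta)\rceil$ times with
parameters $\eps/L$ and $\delta/L$, assuming $n$ is large enough for these
parameters, and output the first result other than $\bot$. By basic composition
\cite{DR} this is $(\eps,\delta)$-differentially private. If the oracle never
fails, it returns a result with probability at least $1-\beta$.
\end{remark}

\begin{remark}
For $\eps\le1$, both reductions run $\cA$ on $\ell=\tilde\Theta(\eps n)$ records,
so they have the same sampling error up to logarithmic factors. They differ in
the error that $\cA$ adds for privacy. Suppose that this error is
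$C/(\eps'\ell)$ at privacy parameter $\eps'$, as it is for the RSPM learner of
\cite{NRW}. It then becomes $\tilde O(C/\sqrt{\eps n})$ under \textbf{PRSMA},
and $\tilde O(C/(\eps n))$ under Pool and Resample.
\end{remark}

\section{Conclusion and Open Questions}
The privacy of \textbf{PRSMA} follows from a random swap and one conditioning,
and robust privacy can be obtained without comparing disjoint samples at all.
Neel, Roth, and Wu asked about three costs of their reduction: the privacy
parameter $\eps'\approx1/\sqrt{\eps n}$, the restriction to an $\eps$ fraction
of the data, and the running time proportional to $1/\delta$.
Theorem~\ref{thm:pool} removes the first, and we do not resolve the other two.
Is there a natural assumption on how a heuristic fails under which they can be
removed as well?

\end{document}
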